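\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsF}{\varepsilon_{\textnormal{FOSP}}}
\newcommand{\xh}{\tilde{x}}
\newcommand{\yh}{\tilde{y}}
\newcommand{\zh}{\tilde{z}}
\newcommand{\uh}{\tilde{u}}

\title{A short proof of convergence for nonconvex ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is often applied to objectives whose two
components are neither convex nor smooth. Barber and Sidky showed that, under restricted strong
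convexity, the averaged iterates of linearized ADMM still approach a target point, up to the
tolerances in the assumptions. We give a one-page proof of their theorem, with the same hypotheses
and a bound that is at most two thirds of theirs. The proof treats the two primal updates as a single
step. Alternation then contributes two cross terms that cancel, and linearization enters only through
the gradient of one convex function.
\end{abstract}

\section{Introduction}
This note concerns the linearly constrained problem
\begin{equation}\label{eqn:problem}
\min_{x\in\R^d,\;y\in\R^m}\big\{f(x)+g(y)\ :\ Ax+By=c\big\},
\end{equation}
where $f$ and $g$ may both fail to be convex or differentiable. Quantile regression with a nonconvex
sparsity penalty is a typical example.

\citet[Theorem 1]{BS} proved a convergence guarantee for the linearized alternating direction method
of multipliers (ADMM) in this generality, assuming restricted strong convexity (RSC) around an
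approximately stationary point. Most of their proof goes into controlling two features of the
algorithm: $x$ and $y$ are updated in turn, and parts of $f$ and $g$ are replaced by linear
approximations. Our aim is to show that neither feature needs an estimate of its own. Both are covered
by one short identity, from which the theorem follows by summing and averaging.

\paragraph{Outline} Section~\ref{sec:setting} recalls the algorithm and the earlier work on which we
draw. Section~\ref{sec:theory} states the assumptions and the theorem, and the entire proof is in
Section~\ref{sec:proof}. Section~\ref{sec:discussion} interprets the argument. The Appendix checks
that our constant is no larger than the original one.

\section{Setting and background}\label{sec:setting}
We keep the setting of \citet{BS}. In~\eqref{eqn:problem}, let $A\in\R^{k\times d}$,
$B\in\R^{k\times m}$, $c\in\R^k$, and
\[f=f_c+f_d,\qquad g=g_c+g_d.\]
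Here $f_c,g_c$ are proper, lower semicontinuous and convex, while $f_d,g_d$ are finite and twice
differentiable everywhere. In particular, $\dom f$ and $\dom g$ are convex. We write $\norm{\cdot}$
for the Euclidean norm, and $\norm{v}_H^2=v^\top Hv$ for a symmetric matrix $H\succeq0$.

\subsection{Background and prior work}
\subsubsection{ADMM with linear approximations}
Fix a penalty matrix $\Sigma\succ0$ and step size matrices $H_f,H_g\succeq0$. Starting from
$(x_0,y_0,u_0)$, the method of \citet[Algorithm 1]{BS} computes, for $t\geq0$,
\begin{equation}\label{eqn:admm}
\begin{aligned}
x_{t+1}&=\argmin_x\Big\{f_c(x)+\inner{x}{\nabla f_d(x_t)+A^\top u_t}\\[-4pt]
&\hspace{1.3in}+\half\norm{Ax+By_t-c}_\Sigma^2+\half\norm{x-x_t}_{H_f}^2\Big\},\\
y_{t+1}&=\argmin_y\Big\{g_c(y)+\inner{y}{\nabla g_d(y_t)+B^\top u_t}\\[-4pt]
&\hspace{1.3in}+\half\norm{Ax_{t+1}+By-c}_\Sigma^2+\half\norm{y-y_t}_{H_g}^2\Big\},\\
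u_{t+1}&=u_t+\Sigma(Ax_{t+1}+By_{t+1}-c).
\end{aligned}
\end{equation}

\subsubsection{Convex problems}\label{sec:convex}
A standard way to analyze ADMM is to view it as a proximal point method in the seminorm of a
primal--dual block matrix \citep{HY,LY}. \citet{LY} obtain a very short proof of the $O(1/T)$ rate in
this way. Their treatment of linearized methods, however, relies on convexity of the linearized terms.

We borrow two other ideas from the convex theory. First, \citet{WB} observed that linearizing a term
in ADMM amounts to adding a Bregman divergence, whose kernel is a simple function minus that term.
They proved convergence with a potential built from such divergences, using the three-point identity
of \citet{CT}. See also \citet{JV} for primal--dual methods. Second, \citet{BCN} construct
Douglas--Rachford methods by adding a skew-symmetric matrix that turns a joint update into a
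sequential one. The cancellation in our proof is this construction read backwards, and our variable
$w_t$ is, up to centering and scaling, the Douglas--Rachford variable of ADMM \citep{EB}.

\subsubsection{Nonconvex problems}
Many guarantees for nonconvex ADMM, such as those of \citet{LP} and \citet{WYZ}, need one block of the
objective to have a Lipschitz gradient. Among the exceptions, \citet{EPLP} treat Douglas--Rachford
splitting under a weak Minty condition at an exact solution, and \citet{LYCM} treat ADMM with a large
penalty under a subtransversality condition. Their hypotheses and conclusions differ from those
considered here. For the RSC guarantee, the only earlier proof we know is that of \citet{BS}.

\subsection{Preview of the new proof}
Like \citet{BS}, we apply RSC at the staggered pairs $(x_{t+1},y_t)$. Our contribution is an identity
for the quantity that RSC bounds from below: it equals the decrease of a nonnegative potential, minus a
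nonnegative remainder. Neither the identity nor these signs require convexity of $f_d$ or $g_d$.

\section{Convergence guarantee}\label{sec:theory}

\subsection{Subdifferentials of $f$ and $g$}\label{sec:subdiff}
As in \citet{BS}, $\partial f(x)=\partial f_c(x)+\nabla f_d(x)$, where $\partial f_c$ is the
subdifferential of convex analysis. If $x$ minimizes $f_c+q$ for a convex quadratic $q$, then
$-\nabla q(x)\in\partial f_c(x)$, and hence
\begin{equation}\label{eqn:fermat}
\nabla f_d(x)-\nabla q(x)\in\partial f(x).
\end{equation}
The same applies to $g$.

\subsection{Restricted strong convexity}
Fix a target $(\xh,\yh)\in\dom f\times\dom g$ with $A\xh+B\yh=c$, and subgradients
$\tilde\xi\in\partial f(\xh)$ and $\tilde\zeta\in\partial g(\yh)$. Given $\alpha_f,\alpha_g\geq0$ and
$c_f,c_g\in(0,+\infty]$, errors are measured by
\[R_f(x)=\alpha_f\norm{x-\xh}\min\{\norm{x-\xh},c_f\},\qquad
R_g(y)=\alpha_g\norm{y-\yh}\min\{\norm{y-\yh},c_g\}.\]

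\begin{assumption}[RSC]\label{asm:rsc}
For some $\eps\geq0$, and all $x\in\dom f$, $y\in\dom g$, $\xi\in\partial f(x)$,
$\zeta\in\partial g(y)$,
\[\inner{x-\xh}{\xi-\tilde\xi}+\inner{y-\yh}{\zeta-\tilde\zeta}+\half\norm{Ax+By-c}_\Sigma^2
\ \geq\ R_f(x)+R_g(y)-\eps^2.\]
\end{assumption}

\subsection{First-order conditions}
The target has to be stationary only up to a tolerance.
\begin{assumption}\label{asm:fosp}
For some $\uh\in\R^k$ and $\epsF\geq0$, the vectors $e_f=\tilde\xi+A^\top\uh$ and
$e_g=\tilde\zeta+B^\top\uh$ satisfy
\[\norm{e_f}\leq\min\big\{\half\alpha_fc_f,\ \sqrt{\alpha_f}\,\epsF\big\},\qquad
\norm{e_g}\leq\min\big\{\half\alpha_gc_g,\ \sqrt{\alpha_g}\,\epsF\big\}.\]
\end{assumption}
\noindent When $c_f$ or $c_g$ is infinite, the first entry of the corresponding minimum is omitted.

\subsection{Main result: convergence guarantee}
The conditions on the step size matrices are also unchanged:
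\begin{equation}\label{eqn:step}
\begin{aligned}
&H_f\succeq0,&&H_f+A^\top\Sigma A\succ0,&&H_f\succeq\nabla^2f_d(x)\ \text{ for all }x\in\dom f,\\
&H_g\succeq0,&&H_g+B^\top\Sigma B\succ0,&&H_g\succeq\nabla^2g_d(y)\ \text{ for all }y\in\dom g.
\end{aligned}
\end{equation}
The middle conditions make both subproblems in~\eqref{eqn:admm} strongly convex, so the iterates
exist, are unique, and lie in $\dom f$ and $\dom g$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:rsc} and~\ref{asm:fosp} and condition~\eqref{eqn:step} hold.
Run~\eqref{eqn:admm}, with the matrix $\Sigma$ of Assumption~\ref{asm:rsc}, from any
$(x_0,y_0,u_0)\in\dom f\times\dom g\times\R^k$. Then for every $T\geq1$, the averages
$\bar x_T=\frac1T\sum_{t=1}^Tx_t$ and $\bar y_T=\frac1T\sum_{t=1}^Ty_t$ satisfy
\[R_f(\bar x_T)+R_g(\bar y_T)\ \leq\ \frac83\left(\frac{C_0}{T}+\eps^2+\epsF^2\right),\]
where $C_0$, given in~\eqref{eqn:sum}, is independent of $T$.
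\end{theorem}
\noindent The bound of \citet[Theorem 1]{BS} is $C/T+4(\eps^2+\epsF^2)$, and their explicit constant
satisfies $C\geq4C_0$ (Appendix~\ref{app:constant}). Theorem~\ref{thm:main} therefore contains their
result, constant included.

\paragraph{Comparison to related work}
The original proof \citep[Section 3.5 and Appendix A.2]{BS} takes the block matrix route of
Section~\ref{sec:convex}. It fits the optimality conditions to a $3\times3$ block matrix, telescopes
in the associated seminorm, and recovers the constraint residual by a further matrix calculation. The
linearization errors are left over, and bounding them takes a second telescoping sum and three Taylor
estimates for each of $f_d$ and $g_d$. Step~1 below replaces all of this. Step~2 is due to Barber and
Sidky, and we repeat it in full. Step~3 proves, with $3/4$ in place of $1/2$, an averaging inequality
that they use as an elementary fact.

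\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $\zh=(\xh,\yh)$, and $z_t=(x_{t+1},y_t)$ for $t\geq0$. These points lie in the convex set
$\dom f\times\dom g$. On this set, by~\eqref{eqn:step}, the function
\[h(x,y)=\half\norm{x}_{H_f}^2-f_d(x)+\half\norm{y}_{H_g}^2-g_d(y)\]
is convex, so $D(z',z):=h(z')-h(z)-\inner{\nabla h(z)}{z'-z}$ is nonnegative there. Put
\[a_t=A(x_{t+1}-\xh),\qquad b_t=B(y_t-\yh),\qquad w_t=\Sigma^{-1}(u_t-\uh)+a_t,\]
so that $r_t:=a_t+b_t=Ax_{t+1}+By_t-c$ is the constraint residual at $z_t$. The potential is
\[V_t=D(\zh,z_t)+\half\norm{w_t}_\Sigma^2\ \geq\ 0.\]

\paragraph{Step 1: one iteration.}
Let $t\geq1$. The $u$ update reads $u_t=u_{t-1}+\Sigma(a_{t-1}+b_t)$, that is, $w_{t-1}=w_t-r_t$.
Applying~\eqref{eqn:fermat} to the subproblems that define $x_{t+1}$ and $y_t$ gives
\begin{equation}\label{eqn:opt}
\begin{pmatrix}\xi_t\\ \zeta_t\end{pmatrix}
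:=\nabla h(z_{t-1})-\nabla h(z_t)-\begin{pmatrix}A^\top(u_t+\Sigma r_t)\\ B^\top u_t\end{pmatrix}
\ \in\ \partial f(x_{t+1})\times\partial g(y_t).
\end{equation}
The two multipliers here are $u_t+\Sigma r_t=\uh+\Sigma(w_t+b_t)$ and $u_t=\uh+\Sigma(w_t-a_t)$.
Set $v_t=(\xi_t+A^\top\uh,\ \zeta_t+B^\top\uh)$ and take its inner product with $z_t-\zh$. The cross
terms cancel:
\[\inner{a_t}{\Sigma(w_t+b_t)}+\inner{b_t}{\Sigma(w_t-a_t)}=\inner{r_t}{\Sigma w_t}.\]
Adding $\half\norm{r_t}_\Sigma^2$ completes a square, and so
\begin{align}
\inner{z_t-\zh}{v_t}+\half\norm{r_t}_\Sigma^2
&=\inner{z_t-\zh}{\nabla h(z_{t-1})-\nabla h(z_t)}
+\half\norm{w_t-r_t}_\Sigma^2-\half\norm{w_t}_\Sigma^2\notag\\
&=V_{t-1}-V_t-D(z_t,z_{t-1}).\label{eqn:identity}
\end{align}
The last line holds because, by the definition of $D$, the inner product on the right equals
$D(\zh,z_{t-1})-D(\zh,z_t)-D(z_t,z_{t-1})$.

\paragraph{Step 2: summing.}
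By Assumption~\ref{asm:rsc}, the left side of~\eqref{eqn:identity} is at least
\[R_f(x_{t+1})+\inner{x_{t+1}-\xh}{e_f}+R_g(y_t)+\inner{y_t-\yh}{e_g}-\eps^2.\]
Assumption~\ref{asm:fosp} gives $\norm{x-\xh}\norm{e_f}\leq\half R_f(x)+\half\epsF^2$ for every $x$:
use $\norm{e_f}\leq\half\alpha_fc_f$ if $\norm{x-\xh}>c_f$, and otherwise use
$\norm{e_f}\leq\sqrt{\alpha_f}\,\epsF$ and the AM--GM inequality. The same holds for $y$. Since
$D\geq0$, we obtain
\[\half R_f(x_{t+1})+\half R_g(y_t)\ \leq\ V_{t-1}-V_t+\eps^2+\epsF^2.\]
Sum over $t=1,\dots,T$, add $\half R_f(x_1)$ to both sides, and use $R_f(x_{T+1}),V_T\geq0$ to get
\begin{equation}\label{eqn:sum}
\frac1{2T}\sum_{t=1}^T\big(R_f(x_t)+R_g(y_t)\big)\ \leq\ \frac{C_0}{T}+\eps^2+\epsF^2,
\qquad C_0:=V_0+\half R_f(x_1).
\end{equation}

\paragraph{Step 3: averaging.}
Let $\rho=\norm{\bar x_T-\xh}$ and $s=\min\{\rho,c_f\}$. For every $\delta\geq0$ we have
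$\delta\min\{\delta,c_f\}\geq s(\delta-s/4)$, because $(\delta-s/2)^2\geq0$ and $c_f\geq s$. Take
$\delta=\norm{x_t-\xh}$, whose average over $t=1,\dots,T$ is at least $\rho$ by the triangle
inequality. Then
\[\frac1T\sum_{t=1}^TR_f(x_t)\ \geq\ \alpha_fs\Big(\rho-\frac s4\Big)\ \geq\ \frac34\alpha_fs\rho
\ =\ \frac34R_f(\bar x_T).\]
The same holds for $y$, and substituting both bounds into~\eqref{eqn:sum} proves the theorem.\qed

\section{Discussion}\label{sec:discussion}
The cancellation in Step~1 has a simple meaning. With $\lambda_t=\uh+\Sigma w_t$, we have
$\lambda_t=\lambda_{t-1}+\Sigma r_t$, and the multiplier term in~\eqref{eqn:opt} equals
\[\begin{pmatrix}A^\top\\ B^\top\end{pmatrix}\lambda_t+S(z_t-\zh),\qquad
S=\begin{pmatrix}0&A^\top\Sigma B\\ -B^\top\Sigma A&0\end{pmatrix}.\]
Without $S$, these would be the optimality conditions of the proximal method of multipliers \citep{R},
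with proximal term $D(\cdot,z_{t-1})$. That method updates $x$ and $y$ jointly and uses the full
objective $f+g$. Since $S$ is skew-symmetric, $S(z_t-\zh)$ is orthogonal to $z_t-\zh$, which is the
only direction in which RSC tests a subgradient. Thus RSC cannot tell the two methods apart, and
linearized ADMM inherits the one-block proof.

Second derivatives were used only to see that $h$ is convex. The theorem therefore also holds for
$f_d,g_d$ that are differentiable just once, if the Hessian bounds in~\eqref{eqn:step} are replaced by
convexity of $h$ on $\dom f\times\dom g$. We have not addressed the question, raised by \citet{BS}, of
what is needed to control the individual iterates when the tolerances are positive.

\appendix
\section{Additional details: comparing the constants}\label{app:constant}
This calculation is not used in the proof of Theorem~\ref{thm:main}. The constant defined by
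\citet{BS} is $C=4C_1+2R_f(x_1)$, where, after multiplying out their block matrix,
\begin{align*}
C_1={}&\half\norm{a_0}_\Sigma^2+\inner{a_0}{u_0-\uh}+\half\norm{u_0-\uh}_{\Sigma^{-1}}^2\\
&+\norm{x_1-\xh}_{H_f}^2-\inner{x_1-\xh}{\nabla f_d(x_1)-\nabla f_d(\xh)}\\
&+\norm{y_0-\yh}_{H_g}^2-\inner{y_0-\yh}{\nabla g_d(y_0)-\nabla g_d(\yh)}.
\end{align*}
The first line is $\half\norm{w_0}_\Sigma^2$. The other two add up to
\[\inner{z_0-\zh}{\nabla h(z_0)-\nabla h(\zh)}=D(\zh,z_0)+D(z_0,\zh).\]
Hence $C_1=V_0+D(z_0,\zh)$, and $C=4C_0+4D(z_0,\zh)\geq4C_0$. For every $T$, the bound in
Theorem~\ref{thm:main} is therefore at most two thirds of $C/T+4(\eps^2+\epsF^2)$.

\end{document}
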